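# A short stability proof for data-driven predictive control of feedback linearizable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsalti et al. (2022a) showed that a multi-step predictive controller built from noisy data and inexact basis functions is recursively feasible and practically exponentially stabilizes a discrete-time full-state feedback linearizable system. We give a short proof of this theorem. It requires persistently exciting data and a horizon no shorter than the largest relative degree. The noise, and the approximation error on an explicitly specified operating region, must be small, also relative to the level of excitation. One candidate solution shows that the optimal cost contracts up to a small offset, for any positive regularization weights. The ultimate bound on the Lyapunov function is linear in the error bounds. It is uniform over data sets of a given length if the basis functions vanish at the origin, and an example shows that this uniformity can fail otherwise.

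## 1. Introduction

By the fundamental lemma of Willems et al. (2005), the windows of one sufficiently rich trajectory of a controllable linear system span all its trajectories of that length. Yang and Li (2015) and Coulson et al. (2019) used this fact for predictive control, and Berberich et al. (2021) proved practical stability under output noise. Alsalti et al. (2022a, Theorem 5) extended that guarantee to feedback linearizable systems whose nonlinearity is approximated by basis functions.

The only proof of this extension known to us is in the report of Alsalti et al. (2022b). It has four parts: a prediction error bound, two-sided bounds on a Lyapunov function built from input-output-to-state stability (IOSS), recursive feasibility, and a decrease estimate. The second and third parts each need their own candidate solution. For linear systems, Berberich et al. (2022) give a shorter analysis, but it rests on the sensitivity of quadratic programs and does not cover the present nonconvex problem. Recent analyses of related schemes (Liu et al., 2026; Yang et al., 2026) again use an IOSS function and an upper bound on the optimal cost.

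This paper makes three contributions. First, we prove the theorem with one candidate solution and without an IOSS function, an upper bound on the optimal cost, or any tuning of the weights. The idea is that the first steps of an optimal plan either consume a fixed fraction of its cost or end so close to the origin that a deadbeat controller is cheaper than the rest of the plan. Second, we meet the nonconvex slack constraint by adding a null vector to the Hankel coefficients, so the constants in that constraint never have to be tracked. Third, we make two points of the original statement precise: the region on which the approximation must hold, and the dependence of the ultimate bound on the data.

Several ingredients are borrowed. Appending a deadbeat controller and choosing coefficients by a right inverse come from Berberich et al. (2021) and Alsalti et al. (2022b). Estimate (12) below is a qualitative form of Lemma 1 of Alsalti et al. (2022a), and we prove it here. Switching to a local controller where the plan is small is familiar from predictive control without terminal constraints (Grimm et al., 2005; Bongard et al., 2023). A choice between the shifted plan and a local controller also occurs in the warm start of Allan et al. (2017).

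## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|x\|_P^2=x^\top Px$, and $x_{[a,b]}$ for the stack of $x_a,\dots,x_b$. The Hankel matrix $H_T(x)$ of $\{x_k\}_{k=0}^{N-1}$ has the columns $x_{[j,j+T-1]}$, $0\le j\le N-T$. The sequence is *persistently exciting of order $T$* if $H_T(x)$ has full row rank.

### 2.2 Willems' fundamental lemma

**Theorem 1** (Willems et al., 2005, Corollary 2). *Let $x_{k+1}=Ax_k+Bu_k$ with $x_k\in\mathbb R^n$ and $(A,B)$ controllable. If $\{u_k\}_{k=0}^{N-1}$ is persistently exciting of order $T+n$, then $\begin{bmatrix}H_T(u)\\ H_1(x_{[0,N-T]})\end{bmatrix}$ has full row rank.*

### 2.3 Feedback linearizable systems

The plant has $m$ inputs and $m$ outputs, with relative degrees $d_i\ge1$ that sum to the state dimension $n$. Put $d=\max_i d_i$. In the coordinates

$$\Xi_k=\big(y_{1,[k,k+d_1-1]},\dots,y_{m,[k,k+d_m-1]}\big),\tag{1}$$

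its dynamics are

$$\Xi_{k+1}=F(u_k,\Xi_k):=\mathcal A\Xi_k+\mathcal B\Phi(u_k,\Xi_k),\qquad y_k=\mathcal C\Xi_k.\tag{2}$$

Here $\mathcal A$ shifts each of the $m$ blocks up and fills in a zero, $\mathcal B$ writes into the last entry of each block, and $\mathcal C$ reads the first. Hence $\|\mathcal A\|\le1$, $\mathcal A^d=0$ and $\|\mathcal Bv\|=\|v\|$. A state sequence has the form (1) for some output sequence exactly when all $\Xi_{k+1}-\mathcal A\Xi_k$ lie in the image of $\mathcal B$.

As in Alsalti et al. (2022a,b), the map $\Phi$ and the linearizing feedback $\gamma$ are locally Lipschitz, vanish at the origin, and satisfy

$$\Phi(\gamma(\Xi,v),\Xi)=v.\tag{3}$$

The controller knows neither map.

### 2.4 Basis functions and data

The map $\Phi$ is approximated by $\mathcal G\Psi$, where $\Psi$ is a known vector of $r$ locally Lipschitz functions and $\mathcal G\in\mathbb R^{m\times r}$ is unknown. The matrix $\mathcal G$ has full row rank, so $r\ge m$ and the pseudoinverse $\mathcal G^\dagger$ is a right inverse. The approximation error has a bound $\varepsilon^*>0$ (Assumption 1 below). Offline and online measurements are $\tilde y_k=y_k+w_k$ with $\|w_k\|_\infty\le w^*$. We put

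$$e=\max\{\varepsilon^*,w^*\},\qquad \mu=\|\Psi(0,0)\|.$$

An offline trajectory $\{u^{\rm d}_k\}_{k=0}^{N-1}$, $\{\Xi^{\rm d}_k\}_{k=0}^{N}$ yields measured states $\tilde\Xi_k^{\rm d}$ through (1). Define

$$\hat\Psi_k=\Psi(u_k^{\rm d},\tilde\Xi_k^{\rm d}),\qquad \psi^{\rm d}_k=\hat\Psi_k+\mathcal G^\dagger\big(\Phi(u_k^{\rm d},\Xi_k^{\rm d})-\mathcal G\hat\Psi_k\big),$$

and, for a horizon $L$,

$$H=\begin{bmatrix}H_{L+d}(\hat\Psi)\\ H_{L+d+1}(\tilde\Xi^{\rm d})\end{bmatrix},\qquad M=\begin{bmatrix}H_{L+d}(\psi^{\rm d})\\ H_1(\Xi^{\rm d}_{[0,N-L-d]})\end{bmatrix},\qquad c_{\rm pe}=\|M^\dagger\|^2.\tag{4}$$

We set $c_{\rm pe}=\infty$ if $M$ does not have full row rank.

Alsalti et al. (2022a) use $c_{\rm pe}$ without defining it. Definition (4) is that of Berberich et al. (2021, Eq. (8)), applied to the matrix in Alsalti et al. (2022b, Eq. (29)). Note that $\Xi^{\rm d}_{k+1}=\mathcal A\Xi_k^{\rm d}+\mathcal{BG}\psi_k^{\rm d}$ is a controllable linear system. By Theorem 1, $c_{\rm pe}$ is therefore finite if $\hat\Psi$ is persistently exciting of order $L+d+n$ and $\psi^{\rm d}-\hat\Psi$ is small enough to preserve this property.

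## 3. Data-driven nonlinear predictive control

### 3.1 Robust scheme

For a window of $L+d$ inputs and $L+d+1$ states, let $z(u,\Xi)$ be the stack of all $\Psi(u_k,\Xi_k)$ followed by all $\Xi_k$. Thus the columns of $H$ are the vectors $z$ of the measured data windows. Let $\ell(u,y)=\|u\|_R^2+\|y\|_Q^2$ with $Q,R\succ0$, and let $\mathcal U$ be compact with $0\in\operatorname{int}\mathcal U$.

At $t=0,d,2d,\dots$, the controller of Alsalti et al. (2022a) solves

$$J_t^*=\min\ \sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)+\lambda_\alpha e\|\alpha\|^2+\lambda_\sigma\|\sigma\|^2\tag{5a}$$

subject to

$$z(\bar u,\bar\Xi)+\sigma=H\alpha,\tag{5b}$$

$$\bar u_{[-d,-1]}=u_{[t-d,t-1]},\qquad \bar y_{[-d,-1]}=\tilde y_{[t-d,t-1]},\tag{5c}$$

$$\bar\Xi_L=0,\qquad \bar u_k\in\mathcal U\quad(-d\le k<L),\tag{5d}$$

$$\|\sigma\|_\infty\le S(\alpha):=K_\Psi w^*+(\varepsilon^*+K_ww^*)\|\mathcal G^\dagger\|_\infty(1+\|\alpha\|_1).\tag{5e}$$

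The variables are $\bar u_{[-d,L-1]}$, $\bar y_{i,[-d,L+d_i-1]}$, $\alpha$ and $\sigma$, and $\bar\Xi$ is formed from $\bar y$ by (1). The constants $K_\Psi\ge0$ and $K_w>0$ originate from Lipschitz bounds, but any fixed values will do here.

If (5) is feasible, it has a minimizer, because the feasible set is closed and the cost is continuous and coercive on it. The controller applies $\bar u_{[0,d-1]}$ from any minimizer. If (5) is infeasible, we set $J_t^*=\infty$.

Fix any level $V_{ROA}>0$ and put $q=\sigma_{\min}(Q)$. Let $\mathbb B=\{\Xi:\|\Xi\|_\infty\le b\}$ be a box with $b>\sqrt{V_{ROA}/q}$ that contains the initial states $\Xi_{-d},\dots,\Xi_{-1}$.

**Assumption 1.** $\|\Phi-\mathcal G\Psi\|_\infty\le\varepsilon^*$ on a compact set $\Omega$ that contains $\mathcal U\times\mathbb B$ and all pairs $(u_k^{\rm d},\Xi_k^{\rm d})$.

**Assumption 2.** $\hat\Psi$ is persistently exciting of order $L+d+n$.

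**Assumption 3.** $L\ge d$.

**Remark 1.** Alsalti et al. (2022a,b) take $\Omega$ to be a compact set in which the trajectories evolve, and they use the error bound along predicted trajectories as well. The inclusion $\mathcal U\times\mathbb B\subseteq\Omega$ is our explicit form of this convention. It serves only to verify that the trajectories considered below lie in $\Omega$, up to measurement noise.

### 3.2 Elementary estimates

Let $e\le1$, and fix a cube $\mathbb K$ containing all points within $\infty$-distance $1$ of $\Omega$. We write $X=O(x)$ if $\|X\|$ is at most a constant times $x$. Constants and smallness thresholds may depend on

- the plant, $\Omega$, $\mathcal U$, $b$, $V_{ROA}$, $N$, $r$, the parameters $L,Q,R,\lambda_\alpha,\lambda_\sigma,K_\Psi,K_w$, and the matrix $P$ of Theorem 2;
- upper bounds on $\|\mathcal G\|_\infty$, $\|\mathcal G^\dagger\|_\infty$, $\mu$ and the Lipschitz constant of $\Psi$ on $\mathbb K$.

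They do not otherwise depend on $\Psi$, nor on $\varepsilon^*$, $w^*$, the data, the noise or the time. For example, since $\|\mathcal G\|_\infty\|\mathcal G^\dagger\|_\infty\ge1$, there is a constant $c_0>0$ with

$$c_0e\|\alpha\|\le S(\alpha)=O(e+e\|\alpha\|).\tag{6}$$

Partition a vector $z=(\psi,\xi)$ like a column of $H$. Let $\Pi z$ consist of $\psi$ and the first state in $\xi$, and define the *defect* $\mathcal Dz$ by

$$(\mathcal Dz)_k=\xi_{k+1}-\mathcal A\xi_k-\mathcal{BG}\psi_k.$$

Both maps are linear. Solving this recursion forward gives

$$z=O(\|\Pi z\|+\|\mathcal Dz\|).\tag{7}$$

Call a pair $(u,\Xi)$ *near* $\Omega$ if its $\infty$-distance from $\Omega$ is at most $e$. At such pairs, $\Phi-\mathcal G\Psi=O(e)$ by Assumption 1 and Lipschitz continuity. For a window of such pairs, therefore,

$$(\mathcal Dz(u,\Xi))_k=\Xi_{k+1}-F(u_k,\Xi_k)+O(e).\tag{8}$$

The measured data are near $\Omega$ and satisfy (2) up to $O(e)$. Moreover, $\psi^{\rm d}-\hat\Psi=O(e)$. Column by column, this yields

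$$\mathcal DH=O(e),\qquad \Pi H-M=O(e).\tag{9}$$

### 3.3 Recursive feasibility

Call a time $t$ *admissible* if $J_t^*\le V_{ROA}$ and $\Xi_{t-d},\dots,\Xi_{t-1}\in\mathbb B$. At such a time we write $s=\sqrt{J_t^*}$.

The first lemma continues an optimal plan at a reduced cost. It allows for a small known disturbance $p$, which will be used to meet (5e).

**Lemma 1.** *Under Assumptions 1 and 3, there is a constant $\rho_0\in(0,1)$ such that the following holds for sufficiently small $e$. Let $t$ be admissible, and let $p_k\in\mathbb R^m$ satisfy $\|p_k\|\le\sqrt e$. Then there is a trajectory*

$$\Xi'_0=\Xi_t,\qquad \Xi'_{k+1}=F(u'_k,\Xi'_k)+\mathcal Bp_k\qquad(0\le k<L+d)$$

*in $\mathcal U\times\mathbb B$ with $u'_{[0,d-1]}=u_{[t,t+d-1]}$, $\Xi'_{L+d}=0$, $(u',\Xi')=O(s+\sqrt e)$ and*

$$\Big(\sum_{k=d}^{L+d-1}\ell(u'_k,\mathcal C\Xi'_k)\Big)^{1/2}\le\rho_0s+O(\sqrt e).\tag{10}$$

**Proof.** Let $(\bar u,\bar y,\alpha,\sigma)$ be the minimizer used at time $t$.

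*The plan almost satisfies (2).* Every predicted output with a nonnegative index is either penalized in (5a) or zero by (5d). Hence $\|\bar\Xi_k\|\le s/\sqrt q\le\sqrt{V_{ROA}/q}<b$ for $k\ge0$. The outputs with negative indices are measurements, with entries bounded by $b+e$. So all predicted pairs are near $\Omega$.

From $\lambda_\alpha e\|\alpha\|^2\le V_{ROA}$ we get $e\|\alpha\|=O(\sqrt e)$, and then $\sigma=O(\sqrt e)$ by (5e) and (6). Applying $\mathcal D$ to (5b) and using (8) and (9) gives

$$\bar\Xi_{k+1}=F(\bar u_k,\bar\Xi_k)+O(\sqrt e)\qquad(-d\le k<L).\tag{11}$$

*Follow the plan, then steer to zero.* For a switching time $\tau\in\{d,L\}$, set

$$u'_k=\bar u_k\quad(k<\tau),\qquad u'_k=\gamma(\Xi'_k,-p_k)\quad(k\ge\tau).$$

Since $\tau\ge d$, the first $d$ inputs are the applied ones. Extend $\Xi'$ backwards by $\Xi'_k=\Xi_{t+k}$ for $-d\le k<0$. By (1) and (5c), $\Xi'_{-d}=\bar\Xi_{-d}+O(e)$. Up to time $\tau$, both sequences satisfy (11) with the same inputs. As $F$ is Lipschitz on $\mathbb K$, induction on $k$ gives, for small $e$,

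$$\Xi'_k=\bar\Xi_k+O(\sqrt e)\qquad(-d\le k\le\tau).\tag{12}$$

From $\tau$ on, (3) gives $\Xi'_{k+1}=\mathcal A\Xi'_k$. Consequently $\Xi'_{L+d}=0$, all states lie in $\mathbb B$ for small $e$, and

$$(u'_k,\Xi'_k)=O(\|\bar\Xi_\tau\|+\sqrt e)\qquad(k\ge\tau).\tag{13}$$

Together with (12), this also shows $(u',\Xi')=O(s+\sqrt e)$.

*Choose the switching time.* Put $a^2=\sum_{k=0}^{d-1}\ell(\bar u_k,\bar y_k)$ with $a\ge0$. By (1), $\bar\Xi_0$ consists of entries of $\bar y_{[0,d-1]}$, so $\bar\Xi_0$ and $\bar u_{[0,d-1]}$ are $O(a)$. Then (11) and $F(0,0)=0$ give $\bar\Xi_d=O(a+\sqrt e)$. We compare $a$ with $\theta s$, where $\theta\in(0,\frac12]$ is a constant fixed in the first case.

- If $a<\theta s$, take $\tau=d$. By (13), $(u'_k,\Xi'_k)=O(\theta s+\sqrt e)$ for all $k\ge d$, with a constant independent of $\theta$. Since $s\le\sqrt{V_{ROA}}$, we can fix $\theta$ so small that these inputs lie in $\mathcal U$ for small $e$ and the left side of (10) is at most $s/2+O(\sqrt e)$.
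- If $a\ge\theta s$, take $\tau=L$. As $\bar\Xi_L=0$, the pairs in (13) are $O(\sqrt e)$, so their inputs lie in $\mathcal U$ for small $e$. By (12) and the triangle inequality, the left side of (10) is at most $\sqrt{s^2-a^2}+O(\sqrt e)$.

In both cases, (10) holds with $\rho_0=\sqrt{1-\theta^2}$. ∎

The second lemma turns this trajectory into a feasible point. By (6), a longer vector $\alpha$ permits more slack. We therefore lengthen $\alpha$ by a vector $\eta$ and let the disturbance $p$ absorb its effect on (5b).

**Lemma 2.** *Let Assumptions 1–3 hold, let $e$ and $c_{\rm pe}e$ be sufficiently small, and let $t$ be admissible. Put*

$$\Delta=\sqrt e+\sqrt{c_{\rm pe}e}\,(s+\mu).$$

*Then (5) is feasible at time $t+d$, the states $\Xi_t,\dots,\Xi_{t+d-1}$ lie in $\mathbb B$, and*

$$\sqrt{J^*_{t+d}}\le\rho_0s+O(\Delta),\qquad \Xi_{[t,t+d]}=O(s+\sqrt e).\tag{14}$$

**Proof.** *A null vector.* By Assumption 2, $H$ has at least $r(L+d+n)+n$ columns. The matrix $H_{L+d}(\hat\Psi)$ has $r(L+d)$ rows. By (1), the first $d$ block rows of $H_{L+d+1}(\tilde\Xi^{\rm d})$ contain at most $n+m(d-1)$ distinct rows. Since $m(d-1)<rn$, some $\eta\ne0$ is annihilated by all these rows. Scale it so that

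$$\sqrt e\,\|\eta\|=K\Delta,$$

where $K$ is a constant chosen below. Until that choice, all implied constants are independent of $K$.

We have $H\eta=(0,\zeta)$, where $\zeta$ has the form (1) and $\zeta_0=\dots=\zeta_{d-1}=0$. Hence

$$\Pi H\eta=0,\qquad (\mathcal DH\eta)_k=\mathcal Bp_k,$$

for a sequence $p$ with $p_k=0$ for $k\le d-2$. By (9), $p=O(e\|\eta\|)=O(K\Delta\sqrt e)$. So $\|p_k\|\le\sqrt e$ provided that $K\Delta$ is sufficiently small.

*The candidate.* Apply Lemma 1 with this $p$. Then $\Xi_{t+k}=\Xi'_k$ for $0\le k<d$ and $\Xi_{t+d}=\Xi'_d-\mathcal Bp_{d-1}$. This proves both claims about the states.

In particular, the first $d$ outputs of $(u',\Xi')$ are the true outputs $y_{[t,t+d-1]}$. Replace them by their measurements, rebuild the states by (1), and lower all indices by $d$. The resulting window satisfies (5c) and (5d) at time $t+d$, and its stage costs add up to the sum in (10). Its vector $z$ equals $z(u',\Xi')+O(e)$. By (8) and Lipschitz continuity of $\Psi$,

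$$\mathcal Dz=\mathcal DH\eta+O(e),\qquad z=O(s+\mu+\sqrt e).$$

Set

$$\alpha_0=M^\dagger\Pi z,\qquad \alpha=\alpha_0+\eta,\qquad \sigma=H\alpha-z.$$

Then (5b) holds, and $\eta$ cancels from both

$$\Pi\sigma=(\Pi H-M)\alpha_0\qquad\text{and}\qquad\mathcal D\sigma=\mathcal DH\alpha_0+O(e).$$

Thus $\sigma=O(e+e\|\alpha_0\|)$ by (7) and (9). Since $\|\alpha_0\|\le\sqrt{c_{\rm pe}}\,\|z\|$ and we may assume $c_{\rm pe}e\le1$, there is a constant $C_1>0$, independent of $K$, with

$$\sqrt e\,\|\alpha_0\|\le C_1\Delta,\qquad \|\sigma\|\le C_1\sqrt e\,\Delta.$$

*Slack constraint and cost.* Choose $K=C_1+C_1/c_0$. By (6),

$$S(\alpha)\ge c_0e\,(\|\eta\|-\|\alpha_0\|)\ge c_0(K-C_1)\sqrt e\,\Delta\ge\|\sigma\|,$$

so (5e) holds. As $s\le\sqrt{V_{ROA}}$, the proviso on $K\Delta$ is met when $e$ and $c_{\rm pe}e$ are small. Finally, both regularization terms in (5a) are $O(\Delta^2)$, so (10) gives (14). ∎

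### 3.4 Practical exponential stability

**Theorem 2.** *Let $V_{ROA}>0$ and let Assumptions 1–3 hold. For any $\lambda_\alpha,\lambda_\sigma>0$ and $P\succ0$, there are constants $\bar e,\bar c_{\rm pe},c,C>0$ and $\rho\in(0,1)$ with the following property. If $\varepsilon^*,w^*\le\bar e$ and $c_{\rm pe}\max\{\varepsilon^*,w^*\}\le\bar c_{\rm pe}$, then*

$$\beta(\varepsilon^*,w^*):=C(1+\mu^2c_{\rm pe})(\varepsilon^*+w^*)\le V_{ROA}.\tag{15}$$

*If, in addition, $V_t:=J_t^*+c\|\Xi_t\|_P^2$ satisfies $V_0\le V_{ROA}$, then for all $t=0,d,2d,\dots$*

1. *problem (5) is feasible and $V_t\le V_{ROA}$;*
2. *$V_t-\beta\le\rho^{t/d}(V_0-\beta)$.*

**Proof.** Let $t$ be admissible and $c\le1$. By (14), there is a constant $C_2$, independent of $c$, such that

$$\begin{aligned}\sqrt{V_{t+d}}&\le\sqrt{J^*_{t+d}}+\sqrt c\,\|\Xi_{t+d}\|_P\\ &\le\big(\rho_0+C_2\sqrt{c_{\rm pe}e}+C_2\sqrt c\,\big)s+C_2\sqrt{(1+\mu^2c_{\rm pe})e}.\end{aligned}$$

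Choose $c$ and $\bar c_{\rm pe}$ so small that the coefficient of $s$ is at most $\rho=(1+\rho_0)/2$, and put $C=C_2^2/(1-\rho)^2$. Since $s\le\sqrt{V_t}$, we get $\sqrt{V_{t+d}}\le\rho\sqrt{V_t}+(1-\rho)\sqrt\beta$. By convexity of the square,

$$V_{t+d}\le\rho V_t+(1-\rho)\beta.\tag{16}$$

Take $\bar e$ and $\bar c_{\rm pe}$ small enough for Lemma 2 and for $2C(\bar e+\mu^2\bar c_{\rm pe})\le V_{ROA}$. The latter gives (15). If $V_t\le V_{ROA}$, then $V_{t+d}\le V_{ROA}$ by (16), and $t+d$ is admissible by Lemma 2. Time $0$ is admissible, so both claims follow by induction. ∎

To obtain Theorem 5 of Alsalti et al. (2022a), take any positive intervals for $\lambda_\alpha$ and $\lambda_\sigma$. Claim 1 is the invariance of the sublevel set, and claim 2 is the exponential convergence. The function $\beta$ is continuous, strictly increasing and zero at the origin. Its domain is chosen as follows.

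- If $\Psi(0,0)=0$, then $\beta$ does not involve $c_{\rm pe}$, and we take $\bar\varepsilon=\bar w=\bar e$.
- Otherwise, $\beta$ depends on the data of Assumption 2 through $c_{\rm pe}$, and we take $\bar\varepsilon=\bar w=\min\{\bar e,\bar c_{\rm pe}/c_{\rm pe}\}$. For a family of data sets, any common upper bound can replace $c_{\rm pe}$.

In both cases $\beta$ maps $[0,\bar\varepsilon]\times[0,\bar w]$ into $[0,V_{ROA}]$. The original statement could also be read as asking for one $\beta$ for all data sets even when $\Psi(0,0)\ne0$. Section 4 shows that this reading is false.

**Remark 2.** No upper bound on $V_t$ was needed, but the same construction gives one, and with it a bound in terms of the initial state. Suppose first that $\|\Xi_0\|$ is below a small constant. Repeat the proof of Lemma 2 at $t=-d$, with $s$ replaced by $1$. In place of Lemma 1, use the recorded inputs $u_{[-d,-1]}$ followed by $u'_k=\gamma(\Xi'_k,-p_k)$. This trajectory lies in $\mathcal U\times\mathbb B$, ends at zero, and is $O(\|\Xi_0\|+\sqrt e)$ from index $d$ on. Hence $V_0=O(\|\Xi_0\|^2+(1+c_{\rm pe})e)$, possibly after reducing the thresholds. For larger $\|\Xi_0\|$, this estimate follows from $V_0\le V_{ROA}$. Theorem 2 and (14) then give

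$$\|\Xi_k\|^2=O\big(\rho^{k/d}\|\Xi_0\|^2+(1+c_{\rm pe})e\big)\qquad\text{for all }k\ge0.$$

## 4. Example

We show that the dependence on $c_{\rm pe}$ in (15) cannot be removed in general. Consider $y_{k+1}=u_k$ with $L=d=n=1$, $\mathcal U=[-1,1]$, $\Psi(u,\Xi)=(u,1-u^2)$ and $\mathcal G=[1\ \ 0]$. The approximation is exact, so Assumption 1 holds for every $\varepsilon^*>0$. Take $w^*=0$.

Fix a sequence $(\pi_k,\nu_k)\in\{-1,1\}\times\{0,1\}$ in which every word of length three occurs. It is persistently exciting of order three. For small $h>0$, collect data from rest with $u_k^{\rm d}=\pi_k\sqrt{1-h\nu_k}$, so that $\hat\Psi_k=(u_k^{\rm d},h\nu_k)$. Since $(u_k^{\rm d},\nu_k)\to(\pi_k,\nu_k)$ as $h\to0$, Assumption 2 holds for small $h$.

Divide by $h$ the rows of $M$ that belong to the second basis function. The result converges as $h\to0$, and the limit has full row rank by Theorem 1. Hence $c_{\rm pe}\le C_3h^{-2}$ for a constant $C_3$.

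Let $\varepsilon^*=\kappa h^2$ and start the plant at rest. The zero trajectory with $\alpha=M^\dagger(0,1,0,1,0)^\top$ and $\sigma=0$ is feasible. Therefore

$$c_{\rm pe}e\le C_3\kappa,\qquad V_0\le2\lambda_\alpha C_3\kappa.$$

For any given $\bar c_{\rm pe}$ and $V_{ROA}$, a small fixed $\kappa>0$ ensures $c_{\rm pe}e\le\bar c_{\rm pe}$ and $V_0\le V_{ROA}$. However, at any time, the row of (5b) containing $1-\bar u_0^2$ forces every feasible point to satisfy

$$1\le\bar u_0^2+\|\sigma\|+h\sqrt N\|\alpha\|=\bar u_0^2+\|\sigma\|+\sqrt{N/\kappa}\,\sqrt e\,\|\alpha\|.$$

By (5a), $V_t\ge J_t^*$ is thus bounded below by a positive number independent of $t$ and $h$, although $e\to0$ as $h\to0$. No continuous $\beta$ with $\beta(0,0)=0$ can serve all these data sets.

## 5. Conclusions

Under Assumptions 1–3, and for errors that are small both absolutely and relative to the excitation, recursive feasibility and practical exponential stability of the scheme follow from one candidate solution. The argument uses the fact that the state consists of future outputs, so that $d$ stage costs already bound it. It applies to all positive regularization weights and all $K_\Psi\ge0$, $K_w>0$. As in the original theorem, the thresholds are qualitative, and we have not addressed how to compute them from data.
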